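\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{Quantized Output Feedback with a Delayed Switching Signal:\\
The Exact Number of Levels for Slowly Switched Systems\\
with Controllable and Observable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time switched linear system is to be stabilized from periodically
sampled outputs. Each sensor quantizes its current sample, and the switching
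signal reaches the controller with a delay $\delta$. We assume that the modes
are controllable and are observable from $\eta$ consecutive samples, that each
sensor has at least one bit per output component, and that the average dwell
time exceeds both $\delta$ and $\eta-1$ sampling periods. For quantization cells
of arbitrary shape, we obtain a necessary and sufficient condition on the
numbers of levels, and the supremum of the achievable decay rates. Neither
depends on $\delta$. The required bit rate can exceed the entropy of the plant by
an arbitrarily large factor. Every decay rate below the supremum is attained,
together with input-to-state stability, by zooming quantizers that never receive
the switching signal. An example shows that a delay equal to the average dwell
time can make stabilization impossible.
\end{abstract}

\section{INTRODUCTION}
This paper asks how many quantization levels are needed to stabilize a switched
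linear system from its output when information on switching arrives late.
Wakaiki and Yamamoto~\cite{WY14} carried the zooming method of
\cite{BL00,Lib03} over to switched systems with quantized outputs. Their theorem
requires a sufficiently fine quantizer and a sufficiently long average dwell
time. It also requires the zoom to be corrected at each switch, and they point
out that this makes the design sensitive to a delay of the switching signal.
Sufficient conditions that allow such a delay were later given in~\cite{WY17}.
For controllers that see the mode only at sampling times, sufficient conditions
appear in \cite{Lib14,WY14b,YL18,BJ20}.

Exact conditions are known for better informed encoders. For time-invariant
plants and encoders with memory, they are the data-rate theorem
\cite{NE03,TM04} and its multi-sensor version~\cite{MS05}. For switched plants,
Berger and Jungers~\cite{BJ21} identified the minimal data rate with a
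worst-case rate of volume growth, when the state is measured and the current
mode is known at both ends of the channel.

Here each sensor quantizes only its current output sample, and the controller
learns the switching signal, with exact switching times, after a delay $\delta$.
Our objective is an exact condition for this architecture. We assume
controllable modes that are observable from $\eta$ samples, at least one bit per
output component, and an average dwell time longer than both $\delta$ and
$\eta-1$ sampling periods. Quantization cells need not be convex. Under these
assumptions we prove the following.
\begin{itemize}
\item Stabilization is possible if and only if, along every switching signal,
the volume growth of every subspace is outweighed by the symbols sent
\emph{at the samples where that subspace is visible}. The same comparison gives
the optimal decay rate.
\item The delay costs neither levels nor decay rate. Sensors that never receive
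the switching signal, with a controller that receives it late, do as well in
these two respects as any design in which all components know it at once.
\end{itemize}
Examples show that the condition differs from the entropy bound, and that the
delay cannot in general be allowed to equal the average dwell time.

The difficulty is that a sensor does not know which linear function of the state
it is measuring. At the optimal rate it cannot afford to waste the samples that
follow a switch, so one family of quantizers must be efficient for a continuum
of switching signals. We show that a suitable family confines the state to a
short list of small balls. The controller then searches this list through the
plant. It steers a centerpoint of the list to the origin, after which the signs
of the outputs remove a fixed fraction of the list, however the plant switches.

Several tools are borrowed. Random labeling of cells is the binning idea
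associated with the Slepian--Wolf theorem~\cite{SW73}, and Sahai and
Mitter~\cite{SM06} used it for control. Cells with random radii come from the
theory of metric embeddings~\cite{Bar96}. Cutting through a deep point is
standard in multidimensional search; see, e.g.,~\cite{LPV16}. Intervals without
switching are used as in~\cite{WY14}, and the zoom logic follows the pattern of
\cite{BL00,LN07}.

Section II describes the closed loop and states Theorem~\ref{thm:main}, which is
proved in Section III. Section IV contains two examples, and Section V
concludes.

{\em Notation:~}
We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and
maximum norms, and $\|\cdot\|$ for the Euclidean induced norm. Lebesgue measure
is $\vol$, cardinality is $\#$, and logarithms are natural. The letter $c$
denotes constants that may change from line to line. They never depend on the
switching signal, the initial state, or the disturbances.

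\section{QUANTIZED OUTPUT FEEDBACK WITH\\ A DELAYED SWITCHING SIGNAL}
We specify the plant, the quantizers and the controller in turn, and then state
the main result.

\subsection{Switched linear systems}
Take the sampling period as the unit of time. The plant is
\begin{equation}\label{eq:plant}
\dot x=A_\sigma x+B_\sigma u+w,\qquad
y^i(k)=C^i_{\sigma(k)}x(k)+v^i(k)\quad(i=1,\dots,r;\ k=0,1,\dots).
\end{equation}
Here $x(t)\in\R^n$, sensor $i$ measures $y^i(k)\in\R^{n_i}$, and $\sigma$ takes
values in a finite set $\mathcal P$. The case $r=1$ is a single vector quantizer,
and the case $n_1=\dots=n_r=1$ is componentwise quantization. Stacking over $i$
gives $y$, $v$ and $C_p$, which have $n_y=\sum_in_i$ rows. The disturbance $w$ is
measurable, and
\[
D:=\max\Bigl\{\sup_t|w(t)|,\ \sup_k|v(k)|\Bigr\}
\]
is finite but unknown. Let $\Phi_\sigma(t,s)$ be the transition matrix of
$\dot x=A_\sigma x$, and put $\Gamma:=\max_p\|A_p\|$.

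Let $N_\sigma(t,s)$ be the supremum of all $m$ for which there are times
$s\le t_0<\dots<t_m\le t$ with $\sigma(t_{j-1})\ne\sigma(t_j)$ for all $j$.
Given $\tau_a>0$ and $N_0\ge1$, let $\cS$ be the set of all
$\sigma:[0,\infty)\to\mathcal P$ such that
\begin{equation}\label{eq:adt}
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0).
\end{equation}
For right-continuous signals this is the usual average dwell time
condition~\cite{HM99}. We do not impose right-continuity, so a sample taken
exactly at a switch may, for instance, come from either adjacent mode. With this
convention $\cS$ is closed under pointwise limits. It is also closed under the
shifts $\sigma\mapsto\sigma(t+\cdot)$.

\subsection{Quantizers}
At time $k$, sensor $i$ sends the symbol
\[
q^i_k\bigl(y^i(k)\bigr)\in\{1,\dots,K_i\}.
\]
In a \emph{general encoder}, $q^i_k$ is an arbitrary map, which may be chosen
from $\sigma|_{[0,k]}$ and all earlier symbols of all sensors. Past outputs
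affect it only through those symbols.

Our construction uses much less. In a \emph{mode-blind zooming encoder},
$q_k^i(y)=q(y/\mu)$, where $q$ belongs to a fixed finite family of maps and
$\mu>0$ is the zoom parameter. Both $q$ and $\mu$ are determined by the time and
the outcomes of earlier saturation tests, defined in Section~\ref{sec:suff}.
A single sensor knows these outcomes from its own symbols. If there are several
sensors, the outcome of each test, one bit, is broadcast to them. They receive
nothing else.

\subsection{Controllers}
A \emph{controller with delay} $\delta\ge0$ produces a locally integrable input
whose value $u(t)$ is determined by the symbols sent up to time $t$ and by
$\sigma|_{[0,t-\delta]}$. The input may vary between samples. Time-varying delays
bounded by $\delta$ are covered if the switches are time-stamped.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] Every pair $(A_p,B_p)$ is controllable.
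\item[(ii)] There is an integer $\eta\ge1$ such that, for every $p$, the matrices
$C_pe^{A_pk}$, $0\le k<\eta$, have no common nonzero null vector.
\item[(iii)] $\tau_a>\max\{\delta,\ \eta-1\}$.
\item[(iv)] $K_i\ge2^{n_i}$ for every $i$.
\end{enumerate}
\end{assumption}

Observable modes and a nonpathological sampling period give (ii) with
$\eta\le n$. For scalar sensors, (iv) only says that $K_i\geq 2$.

\subsection{Main result}
Let $\sigma\in\cS$, let $V\ne\{0\}$ be a subspace of $\R^n$, and let $T$ be a
positive integer. Denote by $J_T(\sigma,V)$ the factor by which
$\Phi_\sigma(T,0)$ multiplies $(\dim V)$-dimensional volume on $V$. The elements
of
\[
\cR_T:=\{0,\dots,T-1\}\times\{1,\dots,r\}
\]
are called \emph{readings}, and we put $K_\ell:=K_i$ for $\ell=(k,i)$. We say
that $V$ is \emph{visible} at $(k,i)$ if
$C^i_{\sigma(k)}\Phi_\sigma(k,0)V\ne\{0\}$. Define
\[
I_T(\sigma,V):=\sum_{\ell\in\cR_T:\ V\text{ visible at }\ell}\log K_\ell,
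\qquad
G_T(\sigma,V):=I_T(\sigma,V)-\log J_T(\sigma,V).
\]
These quantities add along trajectories:
\begin{equation}\label{eq:add}
G_{T+T'}(\sigma,V)=G_T(\sigma,V)
+G_{T'}\bigl(\sigma(T+\cdot),\Phi_\sigma(T,0)V\bigr).
\end{equation}
Hence $\inf_{\sigma,V}G_T/\dim V$ is superadditive in $T$. Since
$|\log J_T|\le n\Gamma T$, Fekete's lemma shows that
\begin{equation}\label{eq:alpha}
\alpha_*:=\lim_{T\to\infty}\ \inf_{\sigma\in\cS,\,V\ne\{0\}}
\frac{G_T(\sigma,V)}{T\dim V}
\end{equation}
exists, is finite, and equals the supremum over $T$ of the same expression.
Note that $\delta$ does not enter \eqref{eq:alpha}.

\begin{theorem}\label{thm:main}
{\sl Necessity:~} Let $w=0$ and $v=0$, and consider any general encoder and any
controller, even with $\delta=0$. If $x(t)\to0$ for every $\sigma\in\cS$ and
every $|x(0)|\le1$, then $\alpha_*>0$. If $|x(t)|\le ce^{-\alpha t}$ for all such
$\sigma$ and $x(0)$ and all $t\ge0$, then $\alpha\le\alpha_*$.

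{\sl Sufficiency:~} Let Assumption~\ref{ass} hold and let $0<\alpha<\alpha_*$.
Then there are a mode-blind zooming encoder, a controller with delay $\delta$,
and constants $c>0$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:iss}
|x(t)|\le c\,e^{-\alpha t}\varphi(|x(0)|)+c\,\varphi(D),
\qquad \varphi(s):=s^\vartheta+s^4,
\end{equation}
for all $\sigma\in\cS$, $x(0)\in\R^n$, bounded $w$ and $v$, and $t\ge0$.
\end{theorem}

For $D=0$, \eqref{eq:iss} gives convergence to the origin and Lyapunov
stability. Thus, under Assumption~\ref{ass}, global asymptotic stabilization is
possible exactly when $\alpha_*>0$, and $\alpha_*$ is then the supremum of the
decay rates.

\begin{remark}\label{rem:entropy}
Let $h:=\lim_TT^{-1}\log\sup_{\sigma,V}J_T(\sigma,V)$. When positive, $h$ is the
analogue for $\cS$ of the entropy bound of~\cite{BJ21}. The condition
$\alpha_*>0$ always implies $\sum_i\log K_i>h$. If a single sensor measures the
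whole state, every subspace is always visible and the two conditions coincide.
Section~\ref{sec:ex1} shows that for outputs they can be far apart.
\end{remark}

\section{THE PROOF OF THEOREM \ref{thm:main}}
We begin with five lemmas. The first three lead to the quantizers and do not use
Assumption~\ref{ass}. The last two show how the controller copes with the delay.

Whenever a number $\beta\in(0,\alpha_*)$ is fixed, we write
\[
\Psi_\sigma(k):=e^{\beta k}\Phi_\sigma(k,0),\qquad
H^\sigma_\ell:=C^i_{\sigma(k)}\Psi_\sigma(k)\quad\text{for }\ell=(k,i).
\]
A subspace $U$ is \emph{$\gamma$-visible} at $\ell$ if
$|H^\sigma_\ell e|_\infty>\gamma$ for some unit vector $e\in U$.

\begin{lemma}\label{lem:compact}
{\rm(a)} If for each pair $(\sigma,V)$ there is $T$ with $G_T(\sigma,V)>0$, then
$\alpha_*>0$.

{\rm(b)} Let $0<\beta<\alpha_*$. For every sufficiently large $T_0$ there is
$\gamma\in(0,1]$ such that, for all $\sigma\in\cS$ and $U\ne\{0\}$,
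\begin{equation}\label{eq:gamma}
e^{\beta T_0\dim U}J_{T_0}(\sigma,U)\le
\prod_{\ell\in\cR_{T_0}:\ U\ \gamma\text{-visible at }\ell}K_\ell .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:adt}, Helly's selection theorem and compactness of the
Grassmannians, every sequence of pairs $(\sigma_m,V_m)$ has a subsequence along
which $\sigma_m\to\sigma\in\cS$ pointwise and $V_m\to V$, with constant
dimension. Along it, $\sigma_m(k)=\sigma(k)$ eventually for each $k$. Also
$\Phi_{\sigma_m}(k,0)\to\Phi_\sigma(k,0)$, by dominated convergence and
Gronwall's inequality. Therefore $J_T$ converges, and $V_m$ is eventually visible
at each reading at which $V$ is visible. In particular,
$G_T(\sigma,V)\le\liminf_mG_T(\sigma_m,V_m)$.

(a) There is $m$ such that $\max_{1\le T\le m}G_T>1/m$ for all pairs. Otherwise a
limit of counterexamples would have $G_T\le0$ for every $T$. Using
\eqref{eq:add}, we can therefore split $[0,T]$ into at least $T/m-1$ intervals
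that each contribute more than $1/m$, and a remainder shorter than $m$. This
gives $G_T\ge(T/m-1)/m-n\Gamma m$, so $\alpha_*>0$.

(b) For large $T_0$, \eqref{eq:alpha} gives
$e^{\beta T_0\dim U}J_{T_0}<e^{I_{T_0}}$ for all pairs. Suppose that
\eqref{eq:gamma} fails at $(\sigma_m,U_m)$ for $\gamma=1/m$, and pass to a limit
$(\sigma,U)$. Wherever $U$ is visible, $U_m$ is $(1/m)$-visible for large $m$.
The limit thus satisfies $e^{\beta T_0\dim U}J_{T_0}\ge e^{I_{T_0}}$, a
contradiction.
\end{proof}

For $\sigma\in\cS$ and $Z\subset\cR_T$, define the symmetric convex bodies
\begin{align*}
Q^\sigma_Z&:=\{x:\ |x|\le1,\ \ |H^\sigma_\ell x|_\infty\le1\ \ (\ell\in Z)\},\\
Q^\sigma_*&:=\{x:\ |\Psi_\sigma(k)x|\le1\ \ (0\le k\le T)\}.
\end{align*}
The next lemma converts \eqref{eq:alpha} into inequalities of Slepian--Wolf
type. It says that the uncertainty left by any set of readings is nearly covered
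by the levels of the remaining ones.

\begin{lemma}\label{lem:volume}
Let $0<\beta<\alpha_*$ and $\varepsilon>0$. There are $T_0$ and $c$ such that, for
every multiple $T$ of $T_0$, every $\sigma\in\cS$ and every $Z\subset\cR_T$,
\[
\vol Q^\sigma_Z\le c\,e^{\varepsilon T}\,\vol Q^\sigma_*
\prod_{\ell\in\cR_T\setminus Z}K_\ell .
\]
\end{lemma}

\begin{proof}
Take $T_0$ and $\gamma$ as in Lemma~\ref{lem:compact}(b), with
$(5\sqrt n)^n\le e^{\varepsilon T_0}$. Put $\Lambda:=e^{(\beta+\Gamma)T_0}$ and
$\rho:=4\Lambda\sqrt n/\gamma$. Fix $0\le m<T/T_0$ and write
\[
\sigma':=\sigma(mT_0+\cdot),\qquad L:=\Psi_{\sigma'}(T_0),\qquad
E:=\Psi_\sigma(mT_0)Q^\sigma_Z .
\]
Let $\Pi_m$ be the product of $K_\ell$ over the readings $\ell\notin Z$ whose
times lie in $[mT_0,(m+1)T_0)$.

By John's theorem~\cite{Mat02}, there is a centered ellipsoid $E'$ with
$E'\subset E\subset\sqrt nE'$. Let $V$ be spanned by the axes of $E'$ of
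half-length at least $1/\gamma$. Every point of $E$ is within $\sqrt n/\gamma$ of
$V$. Moreover, $e/\gamma\in E$ for each unit vector $e\in V$. Consequently, under
$\sigma'$, the subspace $V$ is not $\gamma$-visible at $(k,i)$ if
$(mT_0+k,i)\in Z$.

Let $s_j$ be the singular values of $L|_V$, and let $U\subset V$ be spanned by
the right singular vectors with $s_j>1$. Applying \eqref{eq:gamma} to
$(\sigma',U)$ yields
\begin{equation}\label{eq:sing}
\prod_j\max\{1,s_j\}\le\Pi_m .
\end{equation}
This is trivially true if $U=\{0\}$.

Now let $F\subset E$ have diameter at most $\rho$. Its orthogonal projection on
$V$ lies in a ball of radius $\rho$, which $L$ maps into a box with sides
$2\rho s_j$. By \eqref{eq:sing}, this box is covered by at most
\[
\prod_j\lceil4\sqrt n\,s_j\rceil\le e^{\varepsilon T_0}\Pi_m
\]
cubes of side $\rho/(2\sqrt n)$. Split $F$ according to these cubes. The image of
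each piece under $L$ has diameter at most
$\rho/2+2\Lambda\sqrt n/\gamma=\rho$.

Start from $Q^\sigma_Z$, whose diameter is at most $2\le\rho$, and repeat this
splitting for $m=0,1,\dots$. We obtain at most
$e^{\varepsilon T}\prod_{\ell\notin Z}K_\ell$ pieces of $Q^\sigma_Z$. Two points
$x,x'$ of one piece satisfy $|\Psi_\sigma(k)(x-x')|\le\Lambda\rho$ for
$0\le k\le T$. Each piece thus lies in a translate of $\Lambda\rho Q^\sigma_*$,
and the claim holds with $c=(\Lambda\rho)^n$.
\end{proof}

We now construct one family of quantizers that serves all switching signals.

\begin{lemma}\label{lem:code}
Let $0<\beta<\alpha_*$ and $\varepsilon>0$. For arbitrarily large $T$ there are
maps $q_\ell:\R^{n_i}\to\{1,\dots,K_i\}$, $\ell=(k,i)\in\cR_T$, with the following
property. To every $\sigma\in\cS$ and every word $s=(s_\ell)_{\ell\in\cR_T}$ one
can assign a set $\cL(\sigma,s)$ of at most $e^{\varepsilon T}$ points, each of
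norm at most $e^{(\beta+\Gamma)T}$, such that
\[
\dist\bigl(\Psi_\sigma(T)x,\ \cL(\sigma,s)\bigr)\le2
\]
whenever $|x|\le1$ and $s_\ell=q_\ell(H^\sigma_\ell x+\nu_\ell)$ with
$|\nu_\ell|_\infty\le1/T$ for all $\ell$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:volume} with $\varepsilon/2$, and let $T\ge3$ be a large
multiple of $T_0$. In this proof $c$ is independent of $T$.

{\sl Random quantizers.}
For each $\ell=(k,i)$ and $a\in\mathbb Z^{n_i}$, draw a radius $\rho_{\ell,a}$
uniformly from $[1,2]$ and a label uniformly from $\{1,\dots,K_i\}$, all
independently. Let $q_\ell(y)$ be the label of the lexicographically first $a$
with $|y-a|_\infty\le\rho_{\ell,a}$.

Fix a word $s$. Let $\mathcal E_\ell(y)$ be the event that $q_\ell(y')=s_\ell$ for
some $y'$ with $|y'-y|_\infty\le3/T$. This event involves only the at most
$7^{n_i}$ lattice points with $|a-y|_\infty\le3$. Unless one of them has
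$\bigl|\rho_{\ell,a}-|y-a|_\infty\bigr|\le3/T$, the same $a$ is selected for all
such $y'$. Hence
\begin{equation}\label{eq:prob}
\Pr\mathcal E_\ell(y)\le\frac1{K_\ell}+\frac{6\cdot7^{n_i}}{T}
\le\frac{1+c/T}{K_\ell}.
\end{equation}
Different readings use independent variables. For one reading, the events at
points with mutual $|\cdot|_\infty$-distances greater than $6$ use disjoint sets
of variables, and so they are independent as well.

{\sl A moment bound.}
Fix also $\sigma$, and consider the random set
\[
X(\sigma,s):=\{x:\ |x|\le2,\ \ \mathcal E_\ell(H^\sigma_\ell x)
\text{ occurs for all }\ell\}.
\]
Put $m:=T^3$. For points $x_1,\dots,x_m$, define
\[
Z_j:=\{\ell:\ |H^\sigma_\ell(x_j-x_{j'})|_\infty\le6\text{ for some }j'<j\}.
\]
For each $\ell$, the points $H^\sigma_\ell x_j$ with $\ell\notin Z_j$ are
mutually more than $6$ apart. Fubini's theorem and \eqref{eq:prob} therefore give
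\begin{equation}\label{eq:moment}
\mathbb E\bigl[(\vol X(\sigma,s))^m\bigr]\le
\int_{|x_1|,\dots,|x_m|\le2}\ \prod_{j=1}^m\ \prod_{\ell\notin Z_j}
\frac{1+c/T}{K_\ell}\ dx_m\cdots dx_1 .
\end{equation}

Fix $x_1,\dots,x_{j-1}$. Setting a component of $H^\sigma_\ell(x_j-x_{j'})$ equal
to $\pm6$ defines at most $2n_yTm$ hyperplanes in the variable $x_j$. They divide
$\R^n$ into at most $(2n_yTm+1)^n$ open regions~\cite{Mat02}. On each region, the
set of pairs $(\ell,j')$ with $|H^\sigma_\ell(x_j-x_{j'})|_\infty\le6$ is
constant. Thus $Z_j$ equals a fixed set $Z$ there, and any two points of the
region with norm at most $2$ differ by an element of $12Q^\sigma_Z$. By
Lemma~\ref{lem:volume} and the boundedness of $(1+c/T)^{rT}$, the integral of the
$j$th factor in \eqref{eq:moment} with respect to $x_j$ is at most
\[
b_\sigma:=c\,T^{4n}e^{\varepsilon T/2}\vol Q^\sigma_* .
\]
Integrating in the order $x_m,\dots,x_1$ bounds \eqref{eq:moment} by
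$b_\sigma^m$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr\{\vol X(\sigma,s)>2b_\sigma\}\le2^{-T^3}.
\end{equation}

{\sl All switching signals at once.}
The matrices $H^\sigma_\ell$ ($\ell\in\cR_T$) and $\Psi_\sigma(T)$ have at most
$cT$ entries in total, each of modulus at most $e^{cT}$. So there is a set
$\cS_T\subset\cS$ of at most $e^{cT^2}$ signals such that each $\sigma\in\cS$
has a representative $\sigma'\in\cS_T$ with
\begin{equation}\label{eq:net}
\|H^\sigma_\ell-H^{\sigma'}_\ell\|\le1/T\quad(\ell\in\cR_T),\qquad
\|\Psi_\sigma(T)-\Psi_{\sigma'}(T)\|\le1 .
\end{equation}
There are at most $e^{cT}$ words. By \eqref{eq:markov}, for large $T$ we can fix
quantizers such that $\vol X(\sigma',s)\le2b_{\sigma'}$ for all
$\sigma'\in\cS_T$ and all $s$.

{\sl The list.}
Given $\sigma$ and $s$, let $\sigma'$ be the representative of $\sigma$, and let
$Y$ be the set of all $x$ that satisfy the hypothesis of the lemma. Put
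$\kappa:=1/(T\max\{1,\max_p\|C_p\|\})$. By \eqref{eq:net},
\[
x+\kappa Q^{\sigma'}_*\subset X(\sigma',s)\qquad(x\in Y),
\]
because the noise, the change of signal and the displacement each contribute at
most $1/T$ to a reading. Choose a maximal family of points $x_j\in Y$ for which
these translates are disjoint. Their number is at most
$c\kappa^{-n}T^{4n}e^{\varepsilon T/2}$, which is at most $e^{\varepsilon T}$ for
large $T$. Each $x\in Y$ lies in some $x_j+2\kappa Q_*^{\sigma'}$, and then
$|\Psi_\sigma(T)x-\Psi_{\sigma'}(T)x_j|\le1+2\kappa\le2$. We take
$\cL(\sigma,s):=\{\Psi_{\sigma'}(T)x_j\}_j$.
\end{proof}

Only a bounded range of arguments matters in Lemma~\ref{lem:code}. We may
therefore make each $q_\ell$ constant outside a large cube, so that its cells are
finite unions of boxes.

\begin{lemma}\label{lem:adt}
Under Assumption~\ref{ass}, there are positive integers $T_o$ and $T_d$ such that
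the following hold for every $\sigma\in\cS$ and every integer $t\ge0$.

{\rm(a)} $|e|\le c\sum_{k=t}^{t+T_o-1}|C_{\sigma(k)}\Phi_\sigma(k,t)e|_1$ for all
$e\in\R^n$.

{\rm(b)} For every $z\in\R^n$ there is an input with $|u|\le c|z|$ that steers
the undisturbed plant from $z$ at time $t$ to $0$ at time $t+T_d$. It vanishes on
$[t,t+\delta)$, and its value at a later time $t'$ is determined by $z$ and
$\sigma|_{[t,t'-\delta]}$.
\end{lemma}

\begin{proof}
Let $0<\tau<\tau_a$, and let $N>N_0/(1-\tau/\tau_a)$ be an integer. Then
$\sigma$ is constant on one of the intervals $[t+j\tau,t+(j+1)\tau]$,
$0\le j<N$. Indeed, otherwise \eqref{eq:adt} would give
$N\le N_0+N\tau/\tau_a$. This is a variant of the dwell time lemma
of~\cite{WY14}.

(a) If $\eta=1$, take $T_o=1$. Otherwise take $\tau=\eta-1$ and $T_o=N\tau+1$.
Apply Assumption~\ref{ass}(ii) on the interval where $\sigma$ is constant, and
use $|\Phi_\sigma(k,t)e|\ge e^{-\Gamma T_o}|e|$.

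(b) Choose $\epsilon>0$ with $\tau:=\delta+2\epsilon<\tau_a$. Put
$T_d:=\lceil N\tau\rceil$ and $t_j:=t+\delta+j\epsilon$. Let $z(\cdot)$ denote
the controlled trajectory from $z$. At time $t_j$ the controller can compute
$z(t_j-\delta)$. From this and its past inputs it predicts $z(t_j)$, as if the
mode had stayed at $p=\sigma(t_j-\delta)$. On $[t_j,t_{j+1})$ it applies the
minimum-energy input that steers the prediction to $0$ in mode $p$. The number of
steps before $t+T_d$ is bounded, and each step is a uniformly bounded linear
operation. Hence $|u|\le c|z|$.

By the choice of $\tau$, the signal is constant on $[t_j-\delta,t_{j+1}]$ for some
$j$ with $t_{j+1}\le t+T_d$. Then $z(t_{j+1})=0$. We show by induction that every
later step $j'>j$ uses zero input. If $t_{j'}-\delta\le t_{j+1}$, the predicted
trajectory is exact up to $t_{j+1}$. It is therefore zero at that time, and stays
zero under the zero inputs that follow. If $t_{j'}-\delta>t_{j+1}$, the prediction
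starts from zero. In both cases the predicted state, and hence the input, is
zero. Thus $z(t+T_d)=0$.
\end{proof}

Put $T_r:=T_d+T_o$. A \emph{round with target $z$}, starting at an integer time
$t$, is the following operation. On $[t,t+T_d)$ the controller applies the input
of Lemma~\ref{lem:adt}(b) for $z$. On $[t+T_d,t+T_r)$ it applies zero input, and
the sensors send the signs of their output components, counting zero as
positive. Assumption~\ref{ass}(iv) provides enough symbols for this. The target
is not needed before time $t+\delta$.

We recall the centerpoint theorem~\cite{Mat02}. For every nonempty finite set
$\cL\subset\R^n$ there is a point $z$ of its convex hull, called a
\emph{centerpoint}, such that every closed half-space containing $z$ contains at
least $\#\cL/(n+1)$ points of $\cL$.

\begin{lemma}\label{lem:round}
Under Assumption~\ref{ass}, there is $c_1\ge1$ with the following property.
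Suppose that a finite set $\cL$, a number $\rho>0$ and a target $z$ are known to
the controller at time $t+\delta$. From the round starting at $t$, it can compute
by time $t+T_r+\delta$ a set
$\cL'\subset\Phi_\sigma(t+T_r,t)\bigl((\cL\cup\{z\})-z\bigr)$ such that:

{\rm(a)} if $\dist(x(t),\cL)\le\rho$ and $D\le\rho$, then
$\dist(x(t+T_r),\cL')\le c_1\rho$;

{\rm(b)} if $z$ is a centerpoint of $\cL$, then
$\#\cL'\le\frac n{n+1}\#\cL+1$;

{\rm(c)} if $z$ is the midpoint of two distinct points of $\cL$, then
$\#\cL'\le\#\cL-1$;

{\rm(d)} if $\cL=\{z\}$, then $\cL'=\{0\}$.
\end{lemma}

\begin{proof}
By linearity,
\begin{equation}\label{eq:shift}
|x(t')-\Phi_\sigma(t',t)(x(t)-z)|\le cD\qquad(t+T_d\le t'\le t+T_r).
\end{equation}
Let $f_j^\top$ be the rows of the matrices $C_{\sigma(k)}\Phi_\sigma(k,t)$,
$t+T_d\le k<t+T_r$. Lemma~\ref{lem:adt}(a) gives a constant $\gamma_o>0$ with
$\sum_j|f_j^\top e|\ge\gamma_o|e|$ for all $e$. Let $\varsigma_j\in\{-1,1\}$ be the
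corresponding reported signs, and put $g:=\sum_j\varsigma_jf_j$.

Suppose that $|\xi-x(t)|\le\rho$ and $D\le\rho$. By \eqref{eq:shift},
$\varsigma_j$ is the sign of a number within $c\rho$ of $f_j^\top(\xi-z)$. Hence
$\varsigma_jf_j^\top(\xi-z)\ge|f_j^\top(\xi-z)|-2c\rho$. Summing over $j$, we find
a constant $b>0$ such that
\begin{equation}\label{eq:half}
g^\top(\xi-z)\ge\gamma_o\bigl(|\xi-z|-b\rho\bigr).
\end{equation}

Call $\xi\in\cL$ \emph{near} if $|\xi-z|\le b\rho$. Form $\cL^-$ from $\cL$ as
follows. Replace the near points, if there are any, by the single point $z$.
Among the other points, keep only those with $g^\top(\xi-z)>0$. Set
$\cL':=\Phi_\sigma(t+T_r,t)(\cL^--z)$. This uses $\sigma$ only up to time $t+T_r$.

Under the hypotheses of (a), inequality \eqref{eq:half} gives
$\dist(x(t),\cL^-)\le(b+1)\rho$, and (a) follows from \eqref{eq:shift}. In (b), at
most $\frac n{n+1}\#\cL$ points satisfy $g^\top(\xi-z)>0$. In (c), the two points
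are opposite with respect to $z$. Either both are near and are merged, or neither
is near and at least one is discarded. Statement (d) is immediate.
\end{proof}

\subsection{The proof of necessity}
Fix $\sigma\in\cS$ and a subspace $V$ of dimension $d\geq1$. Let $x(0)$ range over
the unit ball $B_V$ of $V$. The input before time $k$ is determined by the symbols
sent before $k$. If $V$ is not visible at $(k,i)$, these symbols also determine
$y^i(k)$, and hence the symbol sent at that reading. So at most
$e^{I_T(\sigma,V)}$ words occur before time $T$.

For each word we have $x(T)=\Phi_\sigma(T,0)x(0)+b$ with a fixed vector $b$. The
initial states that produce this word and satisfy $|x(T)|\le R$ are thus mapped by
$\Phi_\sigma(T,0)$ into a $d$-dimensional ball of radius $R$. Writing $\vol^*$ for
outer Lebesgue measure on $V$, we obtain
\begin{equation}\label{eq:converse}
\frac{\vol^*\{x(0)\in B_V:\ |x(T)|\le R\}}{\vol^* B_V}\le R^de^{G_T(\sigma,V)}.
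\end{equation}

If $|x(t)|\le ce^{-\alpha t}$, take $R=ce^{-\alpha T}$. Then
$G_T/(Td)\ge\alpha-(\log c)/T$ for all pairs, so $\alpha\le\alpha_*$.

Suppose only that $x(t)\to0$. The sets
$\{x(0)\in B_V:|x(k)|\le1/4\text{ for all }k\ge T\}$ increase to $B_V$. Outer
Lebesgue measure is continuous along increasing unions. Hence, for $R=1/4$ and
some $T$, the left side of \eqref{eq:converse} is at least $1/2$. This gives
$G_T(\sigma,V)\ge\log2$, and Lemma~\ref{lem:compact}(a) yields $\alpha_*>0$.
\hfill$\blacksquare$

\subsection{The proof of sufficiency}\label{sec:suff}
A \emph{saturation test with threshold $\Theta$} occupies an interval
$[t,t+T_o)$ with $t$ an integer. The input is zero, and at each sample every
sensor reports whether $|y^i|_\infty\le\Theta$. The test is \emph{passed} if all
the answers are positive. By Lemma~\ref{lem:adt}(a) and variation of constants,
there is $c_0\ge1$ such that
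\begin{align}
&|x(t+T_o)|\le c_0(|x(t)|+D),\label{eq:T1}\\
&c_0(|x(t)|+D)\le\Theta\quad\Rightarrow\quad\text{the test is passed},
\label{eq:T2}\\
&\text{the test is passed}\quad\Rightarrow\quad|x(t+T_o)|\le c_0(\Theta+D).
\label{eq:T3}
\end{align}

Fix $\beta\in(\alpha,\alpha_*)$. For $\varepsilon$ and $T$ as in
Lemma~\ref{lem:code}, define
\begin{gather*}
N_1:=\lceil(n+1)\varepsilon T\rceil,\qquad N:=N_1+n+2,\qquad
T_c:=T+NT_r+2T_o,\\
\theta:=12c_0^2c_1^Ne^{-\beta T},\qquad\lambda:=2c_0\theta .
\end{gather*}
The constants $c_0$, $c_1$, $T_o$ and $T_r$ do not depend on $\varepsilon$ or $T$.
Therefore
\[
\frac{\log(1/\lambda)}{T_c}\ \longrightarrow\
\frac{\beta-(n+1)\varepsilon\log c_1}{1+(n+1)\varepsilon T_r}
\qquad(T\to\infty).
\]
Choose $\varepsilon$ small and then $T$ large, so that
\begin{equation}\label{eq:lambda}
\lambda<e^{-\alpha T_c}.
\end{equation}
From now on constants may depend on $T$.

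The closed loop runs in cycles, with $\mu$ constant in each. A cycle opens with a
test with threshold $\theta\mu$, and ends at once if this test is passed.
Otherwise it continues with the two stages below and closes with a second test
with the same threshold. The cycle is a \emph{success} if one of its tests is
passed, and a \emph{failure} otherwise. Its length lies between $T_o$ and $T_c$.

\subsubsection*{\sl The encoding stage}
Let this stage start at time $t$. On $[t,t+T)$ we set $u=0$. At time $t+k$,
sensor $i$ sends
\[
s_{(k,i)}=q_{(k,i)}\!\left(\frac{e^{\beta k}y^i(t+k)}{2c_0\mu}\right).
\]
By time $t+T+\delta$ the controller can form
\[
\cL_0:=2c_0\mu e^{-\beta T}\cL(\sigma(t+\cdot),s),\qquad
\rho_0:=6c_0\mu e^{-\beta T}.
\]
Here we use that the list in Lemma~\ref{lem:code} can be chosen as a function of
the word and the signal on $[0,T]$, since its construction involves nothing else.

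There is $\epsilon_0\in(0,1]$ with the following property. If $|x|\le\mu$ at the
start of the cycle and $D\le\epsilon_0\mu$, then
\begin{equation}\label{eq:list0}
\dist(x(t+T),\cL_0)\le\rho_0,\qquad D\le\rho_0 .
\end{equation}
Indeed, \eqref{eq:T1} gives $|x(t)|\le2c_0\mu$. For small $\epsilon_0$, the
disturbances change each argument of $q_\ell$ by at most $1/T$, and they change
$x(t+T)$ by at most $\rho_0/3$. So Lemma~\ref{lem:code} applies to
$x(t)/(2c_0\mu)$.

\subsubsection*{\sl The search stage}
This stage consists of $N$ rounds, numbered $j=0,\dots,N-1$. Round $j$ applies
Lemma~\ref{lem:round} to the list $\cL_j$ and the radius $c_1^j\rho_0$, and
produces $\cL_{j+1}$. Each list is available $\delta$ after the start of its
round, as that lemma requires.

In the first $N_1$ rounds the target is a centerpoint of the list. In the
remaining rounds it is the midpoint of two distinct points of the list, or the
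only point if there is just one. If a list is empty, the target is $0$.

Suppose that \eqref{eq:list0} holds. By Lemma~\ref{lem:round}(a), no list is
empty. By part (b),
\[
\#\cL_{N_1}\le e^{-N_1/(n+1)}e^{\varepsilon T}+n+1\le n+2 .
\]
Parts (c) and (d) then give $\cL_N=\{0\}$. Thus $|x|\le c_1^N\rho_0$ at the end
of the stage. Since $c_0(c_1^N\rho_0+D)\le\theta\mu$, the second test is passed by
\eqref{eq:T2}.

\subsubsection*{\sl The update of the zoom parameter}
Let cycle $m=0,1,\dots$ start at time $t_m$ with zoom $\mu_m$, where $t_0=0$. Put
\[
\bar D:=\max\{2c_0,1/\epsilon_0\}\,D,\qquad E_m:=\max\{|x(t_m)|,\bar D\}.
\]
There is $M\ge1/\lambda$, independent of $\mu_m$, such that
\begin{enumerate}
\item[(P1)] $|x(t)|\le ME_m$ for $t_m\le t\le t_{m+1}$, and hence
$E_{m+1}\le ME_m$;
\item[(P2)] if cycle $m$ is a success, then
$E_{m+1}\le\max\{\lambda\mu_m,\bar D\}$;
\item[(P3)] if $E_m\le\mu_m$, then cycle $m$ is a success.
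\end{enumerate}
We have just proved (P3), and (P2) follows from \eqref{eq:T3}. For (P1), note that
$u=0$ if the first test is passed. If it is not passed, then
$\theta\mu_m<c_0(|x(t_m)|+D)$ by \eqref{eq:T2}, so $\mu_m\le cE_m$. Whatever the
symbols are, all lists and targets lie in a ball of radius $c\mu_m$. Thus
$|u|\le cE_m$ throughout the cycle, and (P1) follows.

Set $\mu_0:=1$ and
\[
\mu_{m+1}:=
\begin{cases}
\lambda\mu_m&\text{after a success},\\
\max\{M^2\mu_m,\,1\}&\text{after a failure}.
\end{cases}
\]
This completes the definition of a mode-blind zooming encoder and of a controller
with delay $\delta$.

It remains to prove \eqref{eq:iss}. Group the cycles into \emph{epochs}, each a
maximal run of failures followed by a maximal run of successes. Only the first
epoch may contain no failure. Let $R$ be the value of $E_m$ at the start of an
epoch, and put $\bar R:=\max\{R,1\}$. For the first epoch, $R=E_0$. Every later
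epoch starts with a failure that follows a success, so (P2) and (P3) give
$\mu_m<R=\bar D$. In both cases the epoch starts with $\mu\le\bar R$.

After $j\ge1$ failures of the epoch, we have $E\le M^jR$ and
$\mu=M^{2(j-1)}b$, where $1\le b\le M^2\bar R$. By (P3), a $j$th failure with
$j\ge2$ requires $M^{j-1}R>M^{2(j-2)}b$, that is, $M^jb<M^3R$. Hence the run of
failures is finite, and after any number $j\ge0$ of its cycles,
\begin{equation}\label{eq:fail}
M^j\le M^3\bar R,\qquad\mu\le M^4\bar R^2,\qquad E\le M^3R\bar R .
\end{equation}
After $i\ge1$ subsequent successes, (P1) and (P2) give
\begin{equation}\label{eq:succ}
E\le M^{i+3}R\bar R,\qquad E\le\max\{\lambda^iM^4\bar R^2,\ \bar D\}.
\end{equation}

By \eqref{eq:lambda}, we can choose $\vartheta\in(0,1)$ with
$\lambda_1:=M^\vartheta\lambda^{1-\vartheta}\le e^{-\alpha T_c}$. The weighted
geometric mean of the bounds in \eqref{eq:succ} gives
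\[
E\le\max\{M^4\lambda_1^iR^\vartheta\bar R^2,\ \bar D\}.
\]
By \eqref{eq:fail}, this also holds during the run of failures, with $i=0$. Since
$\lambda_1^{-j}\le M^j\le M^3\bar R$ and $R^\vartheta\bar R^3\le\varphi(R)$, we
conclude that
\[
E\le\max\{M^7\lambda_1^{i+j}\varphi(R),\ \bar D\}.
\]
In the first epoch $i+j=m$, and in the others $R=\bar D$. Therefore
\[
E_m\le M^7\bigl(\lambda_1^m\varphi(|x(0)|)+\varphi(\bar D)\bigr)\qquad(m\ge0).
\]
A time $t$ in cycle $m$ satisfies $t\le(m+1)T_c$, so
$\lambda_1^m\le e^{\alpha T_c}e^{-\alpha t}$. Together with (P1), this proves
\eqref{eq:iss}.
\hfill$\blacksquare$

\begin{remark}
The inequality $\delta<\tau_a$ is used only in Lemma~\ref{lem:adt}(b). As $\delta$
approaches $\tau_a$, the rounds become longer and $c_1$ grows. Their share of a
cycle can still be made arbitrarily small, because the number of rounds is
logarithmic in the size of the list. The delay thus affects $c$ and $\vartheta$ in
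\eqref{eq:iss}, but not the range of $\alpha$.
\end{remark}

\section{EXAMPLES}
\subsection{A plant that needs more than its entropy}\label{sec:ex1}
Let $a>0$ and $\mathcal P=\{-1,1\}$, and consider
\[
\dot x_1=ax_1+u,\qquad\dot x_2=-x_2+\sigma x_1,\qquad y=x_2,
\]
with one $K$-level quantizer. This is an unstable first-order system observed
through a stable filter whose polarity switches. Let $\tau_a>1$, $N_0\ge3$,
$K\ge2$ and $\delta<\tau_a$. Then Assumption~\ref{ass} holds with $\eta=2$. We
show that
\begin{equation}\label{eq:example}
\alpha_*=\min\left\{\Bigl(1-\frac1{\tau_a}\Bigr)\log K-a,\ \
\frac{\log K+1-a}{2}\right\}.
\end{equation}

The plane is always visible and has $J_T=e^{(a-1)T}$, which gives the second
term. Every line has $J_T\le3e^{aT}$, and the $x_2$-axis is always visible. On any
other line, the slope $m=x_2/x_1$ of the free motion obeys
$\dot m=\sigma-(a+1)m$. If such a line is invisible at time $k$, then it is
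invisible at time $k'>k$ exactly when
\begin{equation}\label{eq:blind}
\int_k^{k'}e^{(a+1)t}\sigma(t)\,dt=0 .
\end{equation}
This requires a switch between $k$ and $k'$. A line is therefore invisible at no
more than $1+N_0+T/\tau_a$ of the first $T$ samples. This proves the inequality
$\ge$ in \eqref{eq:example}.

Conversely, put $k_j:=\lceil j\tau_a\rceil$. By the intermediate value theorem, we
can place one switch in each interval $(k_j,k_{j+1})$ so that \eqref{eq:blind}
holds on it. An interval $[s,t]$ that contains $N$ of these switches has
$t-s\ge(N-2)\tau_a-1$, so the signal belongs to $\cS$. The line that starts as the
$x_1$-axis is invisible at every $k_j$ and has $J_T\ge e^{aT}$. This proves
\eqref{eq:example}.

By Theorem~\ref{thm:main}, for every $\delta<\tau_a$ the plant can be stabilized
if and only if
\[
\log K>\frac{a\,\tau_a}{\tau_a-1}.
\]
The entropy in Remark~\ref{rem:entropy} is $h=a$ for every $\tau_a$. The ratio of
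the two thresholds exceeds $1$ for every finite $\tau_a$ and is unbounded as
$\tau_a\downarrow1$. For $a=0.6$ the entropy bound allows $K=2$, whereas the least
number of levels is as follows.
\[
\begin{array}{c|ccccc}
\tau_a&8&4&2&1.25&1.1\\\hline
K&2&3&4&21&736
\end{array}
\]

\subsection{A delay equal to the average dwell time}
We adapt an example of~\cite{BJ20}. Let $a>0$, $\mathcal P=\{-1,1\}$, $\tau_a=1$
and $N_0\ge2$, and consider
\[
\dot x=ax+\sigma u,\qquad y=x .
\]
Here $\eta=1$ and $\alpha_*=\log K-a$. For every $\delta<1$, any integer $K>e^a$
suffices.

For $\delta=1$, no $K$ suffices. Fix a general encoder, a controller and
$x(0)\ne0$. Once $\sigma$ is chosen on $[0,k]$, the input on $[k,k+1)$ is
determined. The continuous function
\[
s\mapsto\int_k^se^{-at}u(t)\,dt-\int_s^{k+1}e^{-at}u(t)\,dt
\]
takes opposite values at $s=k$ and $s=k+1$. Hence we can continue $\sigma$ to
$[0,k+1]$, with at most one switch in $(k,k+1)$, so that
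$\int_k^{k+1}e^{-at}\sigma(t)u(t)\,dt=0$. The resulting signal belongs to $\cS$,
and $x(k)=e^{ak}x(0)$ for all $k$. Thus $\delta<\tau_a$ cannot be weakened to
$\delta\le\tau_a$ in Theorem~\ref{thm:main}.

\section{CONCLUDING REMARKS}
Under Assumption~\ref{ass}, the exponent $\alpha_*$ determines both the admissible
numbers of levels and the optimal decay rate of quantized output feedback. A delay
of the switching signal below the average dwell time changes neither, and the
quantizers need no correction at switches.

The result is a fundamental limit, and the design is not tuned for
implementation. The quantizers come from a probabilistic existence argument, their
cells are unions of many boxes, and the transient constants are large. We have
not determined the exact condition for quantizers with convex cells, for modes
that are only stabilizable, or for delays $\delta\ge\tau_a$.

\end{document}
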